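# Testing Monotone Risk over Every Partial Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample is a point $x$, drawn from an unknown distribution on a finite poset, together with a bit that equals 1 with unknown probability $r(x)$. We study the problem of testing whether the risk $r$ is monotone or far from monotone in $L_1$-norm. This is equivalent to testing whether two unknown distributions have a monotone likelihood ratio.

For every poset $P$ with $N$ elements, none of them isolated, and every sufficiently small constant distance, we determine the sample complexity up to polylogarithmic factors. It is $N^{2/3}+\sigma(P)$, where $\sigma$ is an explicit combinatorial parameter.

On the grid $[n]^d$ with $d$ fixed, this gives $n^{2/3}$ for $d=1$, $n^{4/3}$ for $d=2$, and $n^{d-1}$ for $d\ge3$. Over posets of width $w$, the worst case is $N^{2/3}+N^{3/7}w^{4/7}$. Testing can therefore be polynomially harder than learning a monotone risk and testing closeness combined.

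**Keywords.** Distribution testing, monotone regression, likelihood ratio order, partially ordered sets

## 1. INTRODUCTION

We start from two situations.

(1) A registry records, for randomly chosen residents, several exposure levels and whether the resident fell ill. Can greater exposure ever lower the chance of illness? Nothing is known about how the residents are spread over the exposure levels.

(2) An examiner holds score reports from two groups of candidates. Is a report that is better in every subject always at least as strong evidence for the first group?

Batu, Kumar and Rubinfeld [5] motivated monotonicity testing of distributions with a question of the first kind. They modeled it by a single distribution, and showed that on a line its monotonicity is about as easy to test as uniformity. This answers the question when the population is uniform. In general it does not, since many cases at a location may only mean that many people live there. The function that should be monotone is a ratio of two unknown distributions, and the same is true in the second situation.

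Testing whether this ratio is *constant* is closeness testing, which takes $\Theta(N^{2/3})$ samples. *Learning* a monotone ratio takes $\tilde O(w)$ samples, where $w$ is the width of the poset. By analogy with the results for one distribution [5, 1], one might expect testing monotonicity of the ratio to cost $N^{2/3}+w$. We show that this is correct on grids and wrong in general, and we find the answer for every poset.

### 1.1 Summary of our results

Call a set *$D$-sparse* if each of its elements is comparable to at most $D$ of its elements, itself included. Let $\chi_D(Q)$ be the least number of $D$-sparse sets that cover $Q$. Define
$$
\sigma(P)=\max\left\{\frac{|Q|}{b}\;:\;Q\subseteq P,\quad \chi_{bk^2}(Q)\le k,\quad \chi_b(Q)\le \frac bk\right\},\tag{1}
$$
where $b$ and $k$ range over positive integers with $k^2\le b$. The choice $b=k=1$ shows that $\sigma(P)\ge w$.

**The characterization.** We give a tester for distance $\epsilon$ that uses $(N^{2/3}+\sigma(P))\cdot\mathrm{poly}(\log N,1/\epsilon)$ samples (Theorem 9). If $P$ has no isolated element and $\epsilon\le10^{-3}$, then every tester needs $\Omega(N^{2/3}+\sigma(P)/\log^{16}N)$ samples (Theorem 12). We do not determine the logarithmic factors or the dependence on $\epsilon$. For constant $\epsilon\le 10^{-3}$, the consequences include the following.

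| Poset | Samples, up to polylogarithmic factors |
|---|---|
| The line $[n]$ | $n^{2/3}$ |
| The grid $[n]^2$ | $n^{4/3}$ |
| The grid $[n]^d$, fixed $d\ge3$ | $n^{d-1}$ |
| $w$ disjoint chains of length $n\ge2$ | $(wn)^{2/3}+wn^{3/7}$ |

For instance, $n$ disjoint chains of length $n$ require $n^{10/7}$ samples, although they have the same size and width as $[n]^2$.

**The algorithm.** Rapid oscillation of $r$ among rare points can be seen only when a point is sampled twice, in which case its two labels agree more often than those of nearby points. Suppose that a fraction $1/b$ of the samples are such repeats. A *monotone* risk can produce the same excess if frequent points sit on its jumps.

We limit this effect in two ways. First, we certify the value of $r$ to within $O(1/k)$, which removes the large jumps. Second, we arrange the sample in long chains, along which a monotone function has few jumps. The first step can fail only on a set with small $\chi_{bk^2}$, and the second only on a set with small $\chi_b$. This is the origin of (1).

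**The lower bound.** If both covers in (1) exist, then much of $Q$ splits into blocks on which the risk can be chosen independently. Each block receives too few samples to reveal a jump of size about $1/k$. We hide such jumps in the blocks and use them to reproduce the law of the samples from an oscillating risk.

### 1.2 Related work

For one distribution on $[n]^d$, the bounds of [5] are $\tilde O(n^{d-1/2})$ and $\Omega(n^{d/2})$. Acharya, Daskalakis and Kamath [1] closed the gap for fixed $d$ by learning a hypothesis and then testing against it. General posets were studied in [6, 2], where a matching is shown to need nearly linearly many samples. Closeness testing was settled in [4, 17, 9].

When labels are noiseless, that is, when $r$ is Boolean, Blais, Ferreira Pinto and Harms [7] showed that $O(\sqrt N/\epsilon)$ samples suffice on every poset. Our results show that noise changes the problem polynomially on every poset without isolated elements.

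In statistics, see [10] for tests of likelihood ratio order, [15] for estimation under that order, and [12, 13] for tests of monotone regression. We know of no earlier tight bound for an arbitrary unknown population and alternatives with no smoothness.

Several of our tools are borrowed. Lemma 2 uses the container argument of Kleitman and Winston [14]. Lemma 4 ends with ball growing [3], and is related to the multipartite Dilworth theorem of Fox and Pham [11]. Lemma 8 is a collision test for conditional independence, a problem studied in [8]. The lower bounds use moment matching with size-biased priors, as in [18, 2].

## 2. PRELIMINARIES

Let $P$ be a poset with $N$ elements and width $w$. A function on $P$ is *monotone* if it is nondecreasing. An element is *isolated* if it is comparable to no other element.

**Definition 1 (Monotone risk).** *An instance is a distribution $\mathsf q$ on $P$ together with a function $r:P\to[0,1]$. A sample is a pair $(X,Y)$, where $X\sim\mathsf q$ and the bit $Y$ equals 1 with probability $r(X)$. The instance is* monotone *if $r$ is monotone. It is* $\epsilon$-far *if $\sum_xq_x|r(x)-g(x)|>\epsilon$ for every monotone $g:P\to[0,1]$.*

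A tester knows $P$ and $\epsilon$. With probability at least $2/3$, it must output PASS on monotone instances and FAIL on $\epsilon$-far ones. A monotone function on the support of $\mathsf q$ extends to all of $P$, so values outside the support do not matter.

We use the theorems of Dilworth and Mirsky: a poset of width $w$ is a union of $w$ chains, and a poset of height $h$ is a union of $h$ antichains.

**Notation.** We write $\sigma=\sigma(P)$ and $L=\lceil\log_2N\rceil$, and we assume that $N$ exceeds an absolute constant. The letter $C$ denotes sufficiently large absolute constants. The *mass* of a set is its probability under $\mathsf q$. "With high probability" means with probability $1-O(N^{-3})$.

## 3. SPARSE SETS

The first lemma is used by the algorithm. It says that once the large sparse sets are removed, a sample has small width.

**Lemma 2.** *Let $q_x\le\kappa$ for all $x\in Q$, let $D\ge1$ be an integer, and let $M>0$. There is a set $Q'\subseteq Q$ with $\chi_D(Q')\le|Q|/M$ such that, for every $t$, the elements of $Q\setminus Q'$ occurring in $t$ samples have expected width*
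$$O\big(t\kappa M+(1+M/D)L^2\big).$$

*Proof.* Remove $D$-sparse sets of size at least $M$ for as long as possible, and let $Q'$ be their union.

We claim that every $F\subseteq Q\setminus Q'$ with $|F|\ge2M$ has an element comparable to more than $D|F|/(4M)$ elements of $F$. Suppose not, and select each element of $F$ independently with probability $2M/|F|$. By Markov's inequality, a selected element is comparable to $D$ or more other selected elements with probability at most $1/2$. Discarding such elements leaves a $D$-sparse set of expected size at least $M$, a contradiction.

Given an antichain $I\subseteq Q\setminus Q'$, start with $F=Q\setminus Q'$. While $|F|\ge2M$, take the element $x\in F$ with the most comparabilities in $F$, breaking ties by a fixed order. If $x\notin I$, delete $x$. If $x\in I$, record $x$ and delete everything comparable to it.

By the claim, at most $f=1+(4M/D)\ln N$ elements are recorded. They determine the final set $F$, and $I$ is contained in their union with $F$. So there are at most $(N+1)^f$ possible final sets, each of mass at most $2\kappa M$. If $Z_F$ counts the samples in $F$, then the expected width is at most
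$$f+\mathbb E\max_FZ_F\le f+\ln\sum_F\mathbb Ee^{Z_F}\le f+f\ln(N+1)+4t\kappa M.\qquad\square$$

The remaining lemmas are used for the lower bound. They turn covers by sparse sets into ordered layers of incomparable blocks.

**Lemma 3.** *If $\chi_D(Q)\le h$, then there is a monotone map $\ell:Q\to\{0,\dots,O(hL)\}$ such that, for each $y$, only $O(DL)$ elements $x\le y$ have $\ell(x)=\ell(y)$.*

*Proof.* Put each element in $S$ independently with probability $1/D$. With high probability, every element of each of the $h$ sparse sets is comparable to $O(L)$ members of $S$ in that set. Then $S$ has height $O(hL)$.

Let $\ell(y)$ be the length of the longest chain in $S$ strictly below $y$. If $x<y$ and $\ell(x)=\ell(y)$, then $x\notin S$. Reveal $S$ along a linear extension, so that $\ell(x)$ is known before the coin for $x$ is tossed. For fixed $y$ and $j$, the probability that $5DL$ elements $x<y$ with $\ell(x)=j$ are met and all left out of $S$ is at most $e^{-5L}$. A union bound over $y$ and $j$ completes the proof. $\square$

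**Lemma 4.** *Suppose that for each $y\in F$, at most $D$ elements $x\in F$ satisfy $x\le y$. Then $F$ has a subset of size $\Omega(|F|/L^2)$ whose comparability graph has components of size at most $4D$.*

*Proof.* Discard each $x$ for which more than $2D$ elements $y$ satisfy $y\ge x$. This removes at most half of $F$. Let $A_x$ be the set of remaining elements that are at most $x$, and put $m=L+1$. By pigeonhole, there are a number $a$ and a set $F_1$ of $\Omega(|F|/L^2)$ remaining elements with
$$a\le|A_x|\le a+\frac{a}{2m}\qquad(x\in F_1).$$

If $x,y\in F_1$ are comparable, then $A_x$ and $A_y$ are nested, so they differ in at most $a/(2m)$ elements. Hence, if $y$ is within distance $m$ of $x$ in the comparability graph of $F_1$, then $A_y$ contains half of $A_x$. Each element of $A_x$ lies in at most $2D$ sets $A_y$. Double counting shows that balls of radius $m$ have at most $4D$ elements.

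Choose a vertex of this graph. Since $2^m>N$, there is $j<m$ such that its ball of radius $j+1$ is at most twice as large as its ball of radius $j$. Keep the smaller ball, delete the larger one from the graph, and repeat. The kept balls are mutually incomparable and contain at least half of $F_1$. $\square$

**Lemma 5.** *There are positive integers $b,k$ with $k^2\le b$, a set $R\subseteq P$ of size $\Omega(b\sigma/L^2)$, a monotone map $\ell:R\to\{0,\dots,O(kL)\}$, and a partition of $R$ into blocks such that:*

*(i) The map $\ell$ is constant on each block, and different blocks with the same value of $\ell$ are incomparable.*

*(ii) If $H$ contains each element of a given block independently with probability at most $1/b$, then with high probability $H$ has size $O(k^2L)$ and height $O(bL^2/k^2)$.*

*Proof.* Take $Q,b,k$ attaining (1). Lemma 3 gives a map $\ell_1$ from the cover with $D=bk^2$ and a map $\ell_2$ from the cover with $D=b$. Put $\ell_3=\lfloor k^2\ell_2/b\rfloor$ and $\ell=\ell_1+\ell_3$. Comparable elements with equal $\ell$ have equal $\ell_1$ and equal $\ell_3$.

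Apply Lemma 4 to each set on which $(\ell_1,\ell_3)$ is constant, and take the resulting components as blocks. This gives the size of $R$ and property (i). Each block has $O(bk^2L)$ elements, so the bound on $|H|$ follows from a Chernoff bound.

On a block, $\ell_2$ takes $O(b/k^2)$ values. With high probability, each element has $O(L)$ members of $H$ below it with the same value of $\ell_2$. This bounds the height of $H$. $\square$

## 4. TESTING MONOTONE RISK

Let $1/\gamma$ be the least power of two that is at least $CL^2/\epsilon$. Set
$$s=\big\lceil (N^{2/3}+\sigma)/\gamma^7\big\rceil,\qquad t_0=sL^2.$$
A pair $(b,k)$ is *admissible* if both are powers of two and $k^2\le b\le N^{1/3}$. There are fewer than $L^2$ such pairs. The analysis uses the sets
$$Q_b=\Big\{x:\frac1{2sb}<q_x\le\frac1{sb}\Big\},\qquad |Q_b|\le2sb,$$
which the algorithm does not know. Every step below uses fresh samples.

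**Neighbors.** Suppose that we are given $u$ disjoint subsets of $P$, called *slabs*. The procedure $\mathtt{Link}(t,m)$ draws $t-1$ samples and a uniformly random position in $[t]$.

To process an element $x\in P$, it inserts $x$ at that position in the sample. It then repeatedly removes from the sequence a chain of $m$ entries lying in one slab, until no such chain remains. A chain may repeat an element, and the choices follow a fixed rule that ignores labels. We call $x$ *linked* if it is removed as an interior entry of a chain. In that case $x^-$ and $x^+$ denote the samples just before and just after it in the chain.

**Lemma 6.** *Let $x\sim\mathsf q$ be independent of the randomness of $\mathtt{Link}(t,m)$.*

*(i) If $r$ varies by at most $\rho$ on each slab, then $\mathbb E[(r(x^+)-r(x^-))\mathbf 1_{x\text{ linked}}]\le2\rho/m$.*

*(ii) Let $F$ be a subset of the union of the slabs. If the elements of $F$ occurring in $t$ samples have expected width at most $a$, then $\Pr[x\in F,\ x\text{ not linked}]\le2/m+uma/t$.*

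*Proof.* The element $x$ is a uniformly random entry of a sequence of $t$ independent samples, and at most $t/m$ chains are removed. Along each chain, the differences in (i) telescope to at most $2\rho$.

For (ii), the ends of chains account for at most $2t/m$ entries. By Mirsky's theorem, the entries left in each slab split into fewer than $m$ antichains, none of which repeats an element. $\square$

**Slabs.** The procedure $\mathtt{Slabs}(1)$ returns the single slab $P$. For $k\ge2$, the procedure $\mathtt{Slabs}(k)$ makes $K=\lceil Ck^2L/\gamma^2\rceil$ independent runs of $\mathtt{Link}(\lceil t_0/k^2\rceil,k/\gamma)$ on the single slab $P$.

For each $x$, sum the label of $x^+$ minus the label of $x^-$ over the runs in which $x$ is linked. Let $G(x)$ be this sum divided by $K$. The procedure outputs FAIL if $G(x)<-\gamma/k$ for some $x$.

An element $x$ is placed in a slab if it is linked in at least $K/2$ runs and $G(x)\le1/k$. Its slab has index $\lfloor kv(x)\rfloor$, where $v(x)$ is the average label of $x^+$ over those runs. There are at most $k+1$ slabs.

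**Lemma 7.** *With high probability, the following hold.*

*(i) If $r$ is monotone, then $\mathtt{Slabs}(k)$ does not output FAIL, and $r$ varies by at most $5/k$ on each slab.*

*(ii) For any $r$ and $k\ge2$, if the procedure does not output FAIL, then the set where $G>1/k$ has mass at most $4\gamma$.*

*Proof.* Part (i) is trivial for $k=1$. For $k\ge2$, condition on the sampled elements. Since $r(x^-)\le r(x)\le r(x^+)$, Hoeffding's inequality gives $G(x)\ge-\gamma/k$ for all $x$.

For an element linked in at least half of the runs, it also gives $v^-(x)-1/k\le r(x)\le v(x)+1/k$, where $v^-(x)$ is the average label of $x^-$. If $G(x)\le1/k$, then $v(x)-v^-(x)\le2/k$. Thus $r(x)\in[v(x)-3/k,\,v(x)+1/k]$, which proves (i).

For (ii), the sum $\sum_xq_xG(x)$ is an average of $K$ independent variables in $[-1,1]$. Each has mean at most $2\gamma/k$ by Lemma 6(i), so with high probability the sum is at most $3\gamma/k$. Apply Markov's inequality to the nonnegative function $G+\gamma/k$. $\square$

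**Collisions.** The procedure $\mathtt{TestCells}(b)$ receives at most $t_0$ disjoint subsets of $P$, called *cells*. Write $\bar r(x)$ for the $\mathsf q$-weighted mean of $r$ on the cell of $x$. Put $t=\lceil CLt_0/\gamma^3\rceil$.

1. Draw $t$ samples, and keep the cells that receive at least $\gamma t/t_0$ of them. Let $U$ be the union of these cells. For $x\in U$, let $\hat r(x)$ be the average label seen in its cell.
2. Draw two independent sets of $\mathrm{Poi}(s)$ samples. For each $x\in U$ occurring in both, let $Y_x$ and $Y_x'$ be its first labels in the two sets.
3. Draw $t$ more samples. Give each such $x$ the labels $V_x,V_x'$ of two unused samples from its cell. Output FAIL if a cell runs out.
4. Output FAIL if $Z=\sum_x(Y_x-V_x)(Y'_x-V'_x)$ exceeds $\gamma^2s/(16b)$.

**Lemma 8.** *Let $b\le N^{1/3}$. With probability $1-O(\gamma+N^{-3})$, the discarded cells have total mass at most $2\gamma$, we have $|\hat r-\bar r|\le\gamma$ on $U$, and:*

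*(i) If $\sum_{x\in U}q_x(r(x)-\bar r(x))^2\le\gamma^2/(32b)$, then the procedure does not output FAIL.*

*(ii) If $\sum_{x\in U\cap Q_b}q_x(r(x)-\bar r(x))^2\ge\gamma^2$, then it outputs FAIL.*

*Proof.* By Chernoff bounds, with high probability every discarded cell has mass at most $2\gamma/t_0$, and every kept cell has mass at least $\gamma/(2t_0)$. The same bounds show that all the estimates $\hat r$ are accurate and that no cell runs out.

We may therefore fix $U$ and suppose that each cell has an unlimited supply of labels. The terms of $Z$ are then independent and lie in $[-1,1]$. The term for $x$ is present with probability $\phi_x=(1-e^{-sq_x})^2\le sq_x$. Hence
$$\mathbb EZ=\sum_{x\in U}\phi_x\,(r(x)-\bar r(x))^2,\qquad \operatorname{Var}Z\le s.$$
For $x\in Q_b$ we have $\phi_x\ge(sq_x)^2/4\ge sq_x/(8b)$. So $\mathbb EZ\le\gamma^2s/(32b)$ in case (i), and $\mathbb EZ\ge\gamma^2s/(8b)$ in case (ii). Chebyshev's inequality bounds the error probability by $O(b^2/(\gamma^4s))=O(\gamma)$. $\square$

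**The algorithm.** The tester outputs FAIL if any of its procedures does.

**Algorithm TestMonotoneRisk**

1. Draw $t_0$ samples, make each sampled element a cell, and run $\mathtt{TestCells}(1)$. This gives $(U_0,\hat r_0)$.
2. For each admissible pair $(b,k)$:

   (a) Run $\mathtt{Slabs}(k)$.

   (b) Run $\mathtt{Link}(t_0,\,b/(k^2\gamma^3))$ on the resulting slabs. Put linked elements in the same cell when they have the same sample as $x^+$.

   (c) Run $\mathtt{TestCells}(b)$ on these cells. This gives $(U_{b,k},\hat r_{b,k})$.
3. With $j$ ranging over $0$ and the admissible pairs, define
$$\mathrm{Loss}(g)=\sum_j\sum_{x\in U_j}q_x|g(x)-\hat r_j(x)|.$$
Replace $\mathsf q$ by the empirical distribution of $\lceil CwL/\gamma^3\rceil$ samples. Output PASS if some monotone $g:P\to[0,1]$ has empirical loss at most $\epsilon/2$, and FAIL otherwise.

**Theorem 9.** *For every finite poset and every $\epsilon\in(0,1)$, the algorithm* **TestMonotoneRisk** *is a tester for monotone risk that uses $(N^{2/3}+\sigma)\cdot\mathrm{poly}(\log N,1/\epsilon)$ samples. Given $\sigma$, it runs in time $\mathrm{poly}(N,1/\epsilon)$.*

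*Proof.* Each procedure uses $s\cdot\mathrm{poly}(L/\gamma)$ samples, after truncating the Poisson sample sizes at negligible cost. Step 3 is a linear program, and $w\le\sigma$. For the analysis, we let all steps run even after a FAIL.

An up-set is determined by its minimal elements. So there are at most $(N+1)^{w/\gamma}$ monotone functions whose values are multiples of $\gamma$. By Hoeffding's inequality and rounding, with high probability Step 3 estimates the loss of every monotone function to within $O(L^2\gamma)$.

We assume this event and the conclusions of Lemmas 7 and 8. Together they hold with probability at least $0.9$, since $L^2\gamma\le\epsilon/C$.

*Monotone instances.* Consider Step 2(b), and put $m=b/(k^2\gamma^3)$. For a linked $x$, the difference $r(x^+)-r(x)$ is nonnegative, at most $5/k$, and at most $r(x^+)-r(x^-)$. Lemma 6(i) gives
$$\mathbb E\sum_{x\text{ linked}}q_x\,(r(x^+)-r(x))^2\le\frac5k\cdot\frac{10}{km}=\frac{50\gamma^3}{b}.$$
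Replacing $r(x^+)$ by the mean of the cell can only decrease the sum. The hypothesis of Lemma 8(i) therefore holds for all pairs, except with probability $O(L^2\gamma)$. It holds trivially in Step 1.

In that event no procedure fails, and $\mathrm{Loss}(r)\le2L^2\gamma$ by Cauchy–Schwarz. The algorithm outputs PASS.

*Far instances.* Call $x$ *covered* if $x\in U_0$, or if $x\in Q_b\cap U_{b,k}$ for some admissible pair. Suppose that the algorithm outputs PASS with witness $g$. By Lemma 8(ii) and Cauchy–Schwarz,
$$\sum_{x\text{ covered}}q_x|r(x)-g(x)|\le\mathrm{Loss}(g)+2L^2\gamma\le\epsilon/2+O(L^2\gamma).$$
It remains to show that, outside an event of probability $0.1$, the uncovered elements then have mass $O(L^2\gamma)$.

With high probability, Step 1 makes a cell of every element with $q_x>1/s$. The elements that are too light to lie in any of the sets $Q_b$ have total mass at most $N^{2/3}/s\le\gamma$. Discarded cells have total mass $O(L^2\gamma)$.

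Now fix $b$. For each admissible $k$, apply Lemma 2 to $Q_b$ twice, with $\kappa=1/(sb)$. Taking $D=bk^2$ and $M=\gamma^2sb/k$ gives a set $B_k$. Taking $D=b$ and $M=\gamma^4sk$ gives a set $E_k$. These satisfy
$$\chi_{bk^2}(B_k)\le\frac{2k}{\gamma^2},\qquad\chi_b(E_k)\le\frac{2b}{k\gamma^4}.\tag{2}$$
For $k=1$ we instead set $B_1=\emptyset$.

For $k\ge2$, a run of $\mathtt{Link}$ inside $\mathtt{Slabs}(k)$ meets $Q_b\setminus B_k$ in a set of expected width $O(\gamma^2t_0/k^3)$. Here we use $\gamma^2s\ge k^3$. By Lemma 6(ii), the run leaves an expected mass $O(\gamma)$ of $Q_b\setminus B_k$ unlinked. So the part that is linked in fewer than half of the runs also has expected mass $O(\gamma)$. By Lemma 7(ii), at most $4\gamma$ further mass is left out of the slabs. For $k=1$, nothing is left out.

In Step 2(b), the sample meets $Q_b\setminus E_k$ in a set of expected width $O(\gamma^4t_0k/b)$, because $\gamma^4s\ge b$. By Lemma 6(ii), the elements of $Q_b\setminus E_k$ that lie in slabs but are not linked have expected mass at most
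$$\frac2m+(k+1)m\cdot O(\gamma^4k/b)=O(\gamma).$$

We sum these losses over all pairs and apply Markov's inequality. Apart from mass $O(L^2\gamma)$, every uncovered $x$ lies in some $Q_b$ and belongs to $B_k\cup E_k$ for *every* admissible $k$.

For such an $x$, take the largest admissible $k$ with $x\notin B_k$. Then $x\in E_k$, and there are two cases.

- If $(b,2k)$ is admissible, then $x\in E_k\cap B_{2k}$. Partition this set according to the first cover in (2), taken at $2k$, and keep the $2k$ largest parts. Partition the result according to the second cover, and keep the $b/(2k)$ largest parts. At least a $\gamma^6/8$ fraction remains, and it is feasible in (1) with parameters $(b,2k)$. Hence $|E_k\cap B_{2k}|\le8b\sigma/\gamma^6$.
- Otherwise $b<4k^2$, so $\chi_b(E_k)\le8k/\gamma^4$. The union of the $k$ largest parts is feasible in (1) with parameters $(b,k)$. Hence $|E_k|\le8b\sigma/\gamma^4$.

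In both cases the set has mass at most $8\sigma/(s\gamma^6)\le8\gamma$. Summing over admissible pairs completes the proof. $\square$

## 5. LOWER BOUNDS

**Poisson counts.** We specify an instance by an *intensity* $\lambda_x\ge0$ and a risk $r(x)$ at each element, with $\mathsf q$ proportional to $\lambda$. Its *counts* are independent variables $\mathrm{Poi}(\lambda_xr(x))$ and $\mathrm{Poi}(\lambda_x(1-r(x)))$. They are equivalent to $\mathrm{Poi}(\sum_x\lambda_x)$ samples.

To prove a lower bound $\Omega(s)$, it suffices to construct two random instances whose count laws are within $0.1$ in $L_1$-norm. With probability $0.98$, the first should be monotone, the second should be far, and each should have total intensity $\Omega(s)$. We may assume that $s$ is large.

For complex $\zeta$, the sequence $\mathrm{Poi}(\zeta)=(e^{-\zeta}\zeta^i/i!)_{i\ge0}$ satisfies
$$\|\mathrm{Poi}(\zeta)\|_1=e^{|\zeta|-\operatorname{Re}\zeta}\le e^{|\zeta-a|^2/(2a)}\qquad\text{for every }a>0.\tag{3}$$
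The inequality follows from $2a|\zeta|\le|\zeta|^2+a^2$.

Put $J=10L$. We write $[z]$ for a unit mass at $z$, and $\|\nu\|$ for the total variation norm of a signed measure.

**Lemma 10.** *Let $z\mapsto\mathsf P_z\in\ell_1$ be entire, with norm $O(1)$ on $|z|\le2a$. Let $0\le z_0\le a/2$, and let $z_1$ be real with $|z_1-z_0|\le\alpha a$, where $\alpha\le1/(8J^2)$. There is a signed measure $\nu$ on the interval from $z_0$ to $a$, of total mass zero, such that*
$$\|\nu\|\le8J^2\alpha,\qquad\Big\|\mathsf P_{z_1}-\mathsf P_{z_0}-\int\mathsf P_z\,d\nu\Big\|_1=O(N^{-10}).$$

*Proof.* A. Markov's inequality [16] states that a polynomial $f$ of degree at most $J$ on an interval $I$ satisfies $\max_I|f'|\le(2J^2/|I|)\max_I|f|$. Apply it repeatedly on the given interval and expand $f$ at $z_0$. This yields
$$|f(z_1)-f(z_0)|\le(e^{4J^2\alpha}-1)\max_I|f|\le8J^2\alpha\max_I|f|.$$
By duality, there is a measure $\nu$ of the stated norm with $f(z_1)-f(z_0)=\int f\,d\nu$ for all such $f$. Taking $f=1$ shows that its mass is zero. By Cauchy's estimate, $\mathsf P_z$ is within $O(2^{-J})$ of its Taylor polynomial of degree $J$ on $|z|\le a$. $\square$

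**Width and size.** We first adapt the constructions known for bigness [2] and closeness [4, 17].

**Lemma 11.** *If $P$ has no isolated element and $\epsilon\le10^{-3}$, then every tester needs $\Omega(w/L^2+N^{2/3})$ samples.*

*Proof.* After reversing the order and complementing the labels if necessary, there is an antichain $A$ of size at least $w/2$ in which every $x$ has some $y(x)>x$. Put $\pi=1/(16J^2)$. Give each chosen $y$ risk $1/2$, and intensity $\pi$ for each $x$ with $y(x)=y$. No chosen $y$ lies below an element of $A$.

At $x\in A$, let the counts of ones and zeros have law $\mathsf G_z=\mathrm{Poi}(\pi)\otimes\mathrm{Poi}(\pi+z)$. The risk is at most $1/2$ if $z\ge0$, and it is 1 if $z=-\pi$. All remaining elements have intensity zero.

Apply Lemma 10 to $(\mathsf G_z-\mathsf G_0)/z$ with $a=1$, $z_0=\pi$ and $z_1=-\pi$. With $\nu'=[\pi]+\nu$, the signed measure
$$\tau=[-\pi]-[0]+\int\frac\pi z\,([z]-[0])\,d\nu'(z)$$
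has mass zero and satisfies $\|\int\mathsf G_z\,d\tau\|_1=O(N^{-10})$. Also $2\le\|\tau\|\le6$ and $\int|z|\,d|\tau|\le3\pi$.

Choose the parameters $z$ independently from the normalized negative part of $\tau$ for the first instance, and from the normalized positive part for the second. The first instance is monotone. In the second, each $x$ has $z=-\pi$ with probability at least $1/3$. Every such $x$, together with its share of $y(x)$, forces a weighted error of at least $\pi/2$.

By Chebyshev's inequality, with probability $0.99$ there are at least $|A|/4$ such elements, and the total intensity lies between $\pi|A|$ and $7\pi|A|$. This proves the bound $\Omega(w/L^2)$.

If $P$ does not contain $N/4$ disjoint comparable pairs, then $w\ge N/2$ and we are done. Otherwise put $\pi=N^{-1/3}/C$. Independently, give each element intensity 1 and risk $1/2$ with probability $\pi$. Give every other element intensity $\pi$, with risk $1/2$ in the first instance and a uniformly random risk in $\{0,1\}$ in the second.

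With probability $0.99$, the total intensity is between $\pi N$ and $3\pi N$, and in the second instance a fifth of the pairs each force an error of $\pi$.

At a single element, the two laws agree on outcomes with at most one sample. In the first law, each sequence of $i$ labels has probability at least $\pi/(e\,2^i\,i!)$. The $\chi^2$-divergence is therefore at most $\sum_{i\ge2}e\,2^i\pi^{2i-1}/i!=O(\pi^3)$. Since $N\pi^3$ is small, $\Omega(\pi N)=\Omega(N^{2/3})$ samples are needed. $\square$

**Hidden jumps.** We now show that $\sigma$ is also a lower bound.

**Theorem 12.** *If $P$ has no isolated element and $\epsilon\le10^{-3}$, then every tester for monotone risk needs $\Omega(N^{2/3}+\sigma/L^{16})$ samples.*

*Proof.* Take $R,b,k,\ell$ and the blocks from Lemma 5. We may assume that $R$ contains $|R|/4$ disjoint comparable pairs. Otherwise $w\ge|R|/2$, and Lemma 11 suffices. Elements outside $R$ receive intensity zero. Set
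$$\eta=10^{-3},\qquad\Delta=\frac1{CkL},\qquad h=\frac{CbL^2}{k^2},\qquad\lambda_0=\frac1{8J^2},$$
$$\delta=\frac{\eta\Delta}{32J^3},\qquad T=\frac{8J^2h}{\eta},\qquad\pi=\frac{\lambda_0\delta^2}{T}.$$
Then $\pi/\lambda_0\le1/b$ and $\pi=\Theta(1/(bL^{14}))$, so $\pi|R|=\Omega(\sigma/L^{16})$.

A block on level $\ell$ has *base risk* $\rho=0.45+4\Delta\ell$, which is at most $0.55$. A risk function on the block is *legal* if it is monotone and stays within $2\Delta$ of $\rho$. By Lemma 5(i), legal functions on the blocks combine into a monotone function on $R$.

We work on one block, in three steps. The symbol $\approx$ means equality up to $O(N^{-3})$ in $L_1$-norm.

*Step 1: large deviations at rare elements look like small deviations at frequent elements.* For $\pi\le\lambda\le1$, consider the following rule for one element. With probability $\pi/\lambda$, give it intensity $\lambda$ and risk $\rho\pm\frac15\sqrt{\pi/\lambda}$, with a random sign. Otherwise give it intensity zero. The intensity has mean $\pi$ and variance at most $\pi$.

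The count law of this rule is $\mathsf E_\lambda=\mathsf F_0+\frac\pi\lambda(\mathsf F_\lambda-\mathsf F_0)$, where
$$\mathsf F_\lambda=\frac12\sum_\pm\mathrm{Poi}\Big(\rho\lambda\pm\tfrac15\sqrt{\pi\lambda}\Big)\otimes\mathrm{Poi}\Big((1-\rho)\lambda\mp\tfrac15\sqrt{\pi\lambda}\Big).$$
The function $\mathsf F_\lambda$ is even in $\sqrt\lambda$. Hence $\mathsf E_\lambda$ is entire in $\lambda$, with norm $O(1)$ on $|\lambda|\le2$.

Apply Lemma 10 with $a=1$, $z_0=\lambda_0$ and $z_1=\pi$. The measures $[\lambda_0]+\nu^+$ and $[\pi]+\nu^-$ have the same mass, which is at most $3/2$. Normalize them to obtain two priors on $\lambda$.

Call a block *mild* if its elements independently follow the first prior, and *wild* if they follow the second. The count laws satisfy $\mathsf{Mild}\approx\mathsf{Wild}$. In a wild block, each element has intensity $\pi$ and risk $\rho\pm1/5$ with probability at least $2/3$.

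*Step 2: the small deviations can be moved onto few antichains.* Condition on the intensities of a mild block, and let $H$ be their support. Each element lies in $H$ independently with probability at most $\pi/\lambda_0\le1/b$. By Lemma 5(ii), with high probability $|H|\le\Delta^{-2}$ and $H$ splits into at most $h$ nonempty antichains $H_j$. Assume that this holds.

The risks on $H$ are $\rho\pm\beta_x$, with independent signs and $\beta_x\le\delta/\sqrt T$. Let $\Pi_j(\theta)$ be the count law on $H_j$ when the risks are changed to $\rho\pm\sqrt\theta\,\beta_x$. This is entire in $\theta$. By (3), its norm on $|\theta|\le2T$ is $\exp(O(\delta^2|H|))=O(1)$.

Apply Lemma 10 with $a=T$, $z_0=0$ and $z_1=1$. Up to an error $O(N^{-10})$, it gives
$$\Pi_j(1)=\Pi_j(0)+\int\Pi_j(\theta)\,d\nu_j,\qquad\|\nu_j\|\le\eta/h.$$
Take the product over $j$ and expand. Drop the terms with more than $J$ integral factors. Each has mass zero, and their total norm is at most $\sum_{i>J}\eta^i/i!\le2^{-J}$.

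Thus, up to $\approx$, the conditional law of the mild block is a signed mixture of count laws, with mass one and norm at most $e^\eta$. Each component has the given intensities and a risk of the form $\rho+e(x)$, where $|e(x)|\le\delta$ and the support $S$ of $e(\cdot)$ has height at most $J$.

*Step 3: deviations on few antichains can be hidden in jumps.* Fix one component. Let $a_1(x)$ be the length of the longest chain in $S$ strictly below $x$. Let $a_2(x)$ be the corresponding length when $x$ itself is allowed. Put $f=(a_1+a_2)/(2J)$.

The function $f$ is monotone and takes values in $[0,1]$. If $x<y$ and either element lies in $S$, then $f(y)-f(x)\ge1/(2J)$. Therefore
$$\rho+e(x)+zf(x)\quad\text{is legal whenever}\quad4J\delta\le z\le\Delta.$$

By (3), the count law of this risk has norm $\exp(O(\Delta^2|H|))=O(1)$ for complex $|z|\le2\Delta$. Apply Lemma 10 with $a=\Delta$, $z_0=4J\delta$ and $z_1=0$. Up to $\approx$, the component is a signed mixture of count laws of legal risks, with mass one and norm at most $1+\eta$.

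*The two instances.* Steps 2 and 3 together give a signed mixture of legal risks with mass one and norm at most $e^{2\eta}\le1+4\eta$. Add the same multiple of the constant risk $\rho$ to its positive and negative parts, so that they have masses exactly $1+2\eta$ and $2\eta$. For the exceptional intensities excluded in Step 2, use the constant risk in both parts.

Now average over the intensities and normalize the two parts. We obtain two random blocks, *positive* and *negative*. Both are always legal, and both have the intensity distribution of a mild block. Their count laws satisfy
$$(1+2\eta)\,\mathsf{Pos}\approx\mathsf{Mild}+2\eta\,\mathsf{Neg}\approx\mathsf{Wild}+2\eta\,\mathsf{Neg}.$$

In the first instance, all blocks are independently positive, so the instance is monotone. In the second, each block is independently wild with probability $1/(1+2\eta)$ and negative otherwise. The two count laws are within $O(N^{-2})$. By Chebyshev's inequality, each instance has total intensity between $\pi|R|/2$ and $2\pi|R|$ with probability $0.999$.

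It remains to check that the second instance is far. By Markov's inequality, with probability at least $1-8\eta$, half of the disjoint comparable pairs have both ends in wild blocks. Consider such a pair. With probability at least $1/9$, both ends have intensity $\pi$, the lower end has risk at least $0.65$, and the upper end has risk at most $0.35$. Given the types of the blocks, these events are independent, and each forces an error of $0.3\pi$.

So with probability at least $0.98$, the distance from monotonicity is at least
$$\frac{0.3\pi\cdot|R|/80}{2\pi|R|}>10^{-3}.$$
Hence $\Omega(\pi|R|)=\Omega(\sigma/L^{16})$ samples are needed. Lemma 11 supplies the term $N^{2/3}$. $\square$

## 6. CHAINS AND GRIDS

In this section $\epsilon\le10^{-3}$ is constant, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$.

**Corollary 13.** *On every poset of width $w$, monotone risk can be tested with $\tilde O(N^{2/3}+N^{3/7}w^{4/7})$ samples. This is tight, up to polylogarithmic factors, for $w$ disjoint chains of equal length $n\ge2$.*

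*Proof.* A $D$-sparse set meets each chain in at most $D$ elements. By Dilworth's theorem, every feasible triple in (1) satisfies
$$|Q|\le w\min(bk^3,\;b^2/k)\le wb^{7/4}.$$
Hence $|Q|/b\le|Q|^{3/7}w^{4/7}$.

For disjoint chains, put $k=\lfloor n^{1/7}\rfloor$ and $b=k^4$, and let $Q$ contain $k^7$ elements of each chain. Splitting every chain into equal parts gives both covers in (1). Thus $\sigma\ge wk^3=\Omega(wn^{3/7})$. $\square$

For $w=N^{2/3}$, learning and closeness testing each take $\tilde O(N^{2/3})$ samples, while testing monotone risk on disjoint chains takes $\tilde\Theta(N^{17/21})$. Grids have no such gap.

**Corollary 14.** *For fixed $d$, the sample complexity of testing monotone risk on $[n]^d$ is $\tilde\Theta(n^{2d/3}+n^{d-1})$.*

*Proof.* The width is $\Omega(n^{d-1})$, which gives the lower bound. The case $d=1$ follows from Corollary 13.

We claim that a $D$-sparse set has $O(n^{d-1}D^{1/d})$ elements. This is trivial if $D\ge n^d$. Otherwise, tile the grid with cubes of side $a=\lceil D^{1/d}\rceil$, and group the cubes into $O((n/a)^{d-1})$ diagonals in the direction $(1,\dots,1)$. Points in different cubes of one diagonal are comparable. So the set has at most $a^d+D$ points on each diagonal, which proves the claim.

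Every feasible triple in (1) therefore satisfies
$$|Q|=O\big(n^{d-1}b^{1/d}\min(k^{1+2/d},\,b/k)\big)=O\Big(n^{d-1}\,b^{\frac1d+\frac{d+2}{2d+2}}\Big).$$
For $d\ge3$ the exponent of $b$ is less than 1, so $\sigma=O(n^{d-1})$. For $d=2$ it is $7/6$, so $|Q|/b=O(|Q|^{1/7}n^{6/7})=O(n^{8/7})$, which is smaller than $n^{4/3}$. $\square$

## 7. LIKELIHOOD RATIOS

A pair $(\mathsf p_0,\mathsf p_1)$ of distributions on $P$ is *ordered* if $\mathsf p_1(x)\mathsf p_0(y)\le\mathsf p_1(y)\mathsf p_0(x)$ whenever $x\le y$. The distance between two pairs is the sum of the two $L_1$-distances.

**Corollary 15.** *Let $P$ have no isolated element, and let $\epsilon\le10^{-3}$ be constant. Given samples from two unknown distributions, testing whether the pair is ordered or $\epsilon$-far from every ordered pair takes $\tilde\Theta(N^{2/3}+\sigma(P))$ samples.*

*Proof.* Given a pair, draw a fair bit $Y$ and then $X\sim\mathsf p_Y$. The risk $\mathsf p_1/(\mathsf p_0+\mathsf p_1)$ is monotone on the support exactly when the pair is ordered. If it is within $\epsilon/8$ of a monotone $g$, then normalizing $\mathsf q(1-g)$ and $\mathsf qg$ gives an ordered pair within distance $\epsilon$. So Theorem 9 gives the upper bound.

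Conversely, given an instance $(\mathsf q,r)$, estimate $\Pr[Y=1]$ to within $\epsilon/4$. If either label has estimated probability below $\epsilon/2$, then $r$ is within $\epsilon$ of a constant, and we may output PASS. Otherwise, we can sample the two conditional laws of $X$ given $Y$ with constant overhead. They form an ordered pair if $r$ is monotone.

If they are within $\epsilon$ of an ordered pair, then the law of $(X,Y)$ is within $\epsilon$ in $L_1$-norm of that of a monotone instance $(\mathsf q',g)$. The pointwise identity
$$\mathsf q(r-g)=(1-g)(\mathsf qr-\mathsf q'g)-g\big(\mathsf q(1-r)-\mathsf q'(1-g)\big)$$
then shows that $(\mathsf q,r)$ is not $\epsilon$-far. After a constant number of repetitions, a tester for ordered pairs is thus a tester for monotone risk, and Theorem 12 applies. $\square$
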